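\documentclass[aps,pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,bm,physics,hyperref}

\begin{document}

\title{A Short Proof of the Fisher-Information Bound\\
for Noisy Variational Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum algorithms must cope with both imperfect gates and random
measurement outcomes. Gentini \emph{et al.} bounded the resulting optimization
error by a gate-error term plus a term governed by the quantum Fisher
information. Here we give a short, self-contained proof of their bound, with the
same constants, in which the Fisher-information estimate is the expansion of a
single square. The bound was stated for two gradient estimators. For the
log-derivative estimator we prove it under arbitrary noise. For the estimator
built from the symmetric logarithmic derivative, we show with one dephased qubit
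that the statement is false in general, and we prove it under a condition that
covers pure states and every case in which the original argument is valid.
\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for present-day quantum processors \cite{preskill} let a
classical computer tune a quantum circuit so as to lower a measured energy
\cite{peruzzo,farhi}. Since measurement outcomes are random, their convergence is
a question in stochastic optimization. Noiseless circuits were analyzed from this
viewpoint in Refs.~\cite{harrow,sweke}, and biased gradient estimates in
Refs.~\cite{jose,kungurtsev}.

For noisy circuits and unbiased estimates, Gentini, Cuccoli, Pirandola, Verrucchi
and Banchi \cite{gentini} bounded the accuracy after a given number of iterations
in terms of the quantum Fisher information (QFI). Their proof, the only one known
to us, adapts the Braunstein--Caves argument \cite{braunstein,paris,bgj}. It
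bounds a real part by a modulus, factorizes a trace using operator square roots,
and then applies the Hilbert--Schmidt Cauchy--Schwarz inequality and H\"older's
inequality.

In this work we replace that chain by one fact: if $\rho$ is a state, $L$ is
Hermitian and $s$ is real, then $(L-s)\rho(L-s)$ has nonnegative diagonal
entries. This square is not new. Hall \cite{hall} used it to measure how well one
observable can be estimated by measuring another, Tsang \cite{tsang} related such
errors to the precision lost in a suboptimal measurement, and a similar quadratic
underlies Macieszczak's variational principle for the QFI \cite{macieszczak}. Our
contribution is to reduce the result of Ref.~\cite{gentini} to it, and to correct
that result. Of the two gradient estimators considered there, one violates the
stated bound, so for that estimator we necessarily prove less than was claimed.
None of the cited results is assumed in our proofs.

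Section~\ref{s:setting} fixes the setting, and Sec.~\ref{s:bounds} presents the
bounds and the identity behind them. Section~\ref{s:examples} contains the
counterexample, and Sec.~\ref{s:discussion} compares the two proofs. Complete
derivations are in the appendices.

\section{Stochastic variational optimization}\label{s:setting}

Let $H=\sum_y E_y\dyad{y}$ be a Hermitian operator on $N$ qubits, with
orthonormal eigenvectors $\ket y$, and put $h:=\|H\|_\infty=\max_y|E_y|$. An
ideal circuit of $P$ unitary channels maps a pure density matrix $\psi_0$ to
\begin{equation}
 \psi(\bm\theta)=\mathcal U_P^{\theta_P}\circ\dots\circ
 \mathcal U_1^{\theta_1}[\psi_0].
\end{equation}
The real device prepares a state $\rho(\bm\theta)$ instead, which may be any
differentiable family of density matrices on an open set of parameters. The two
costs are $C=\Tr[H\psi]$ and $C_{\rm noisy}=\Tr[H\rho]$, and we write
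\begin{equation}
 {\rm Err}(\bm\theta,\bm\vartheta):=C_{\rm noisy}(\bm\vartheta)-C(\bm\theta).
 \label{err}
\end{equation}

The optimization takes place in a closed convex region $\Theta$ on which
$C_{\rm noisy}$ is convex. Let $\bm\vartheta^{\rm opt}$ minimize $C_{\rm noisy}$
on $\Theta$, and let $\bm\theta^{\rm opt}$ be the noiseless optimum. Stochastic
gradient descent starts from a point $\bm\theta^{(1)}\in\Theta$ within distance
$R>0$ of $\bm\vartheta^{\rm opt}$ and iterates
\begin{equation}
 \bm\theta^{(i+1)}=\Pi_\Theta\big(\bm\theta^{(i)}-\alpha\,\bm g^{(i)}\big).
 \label{update}
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection onto $\Theta$, and $\bm g^{(i)}$ is
a fresh unbiased estimate of $\bm\nabla C_{\rm noisy}(\bm\theta^{(i)})$. The
output after $I$ iterations is
$\bm\theta^{[1:I]}=\frac1I\sum_{i=1}^I\bm\theta^{(i)}$. If
$\mathbb E\|\bm g\|_2^2\le G^2$ on $\Theta$ and $\alpha=R/(G\sqrt I)$, then
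\begin{equation}
 \mathbb E\,C_{\rm noisy}(\bm\theta^{[1:I]})
 -C_{\rm noisy}(\bm\vartheta^{\rm opt})\le \frac{RG}{\sqrt I}.
 \label{sgd}
\end{equation}
The standard proof \cite{nemirovski,bubeck} is recalled in Appendix~\ref{a:sgd}.
Convexity and the projection are left implicit in Ref.~\cite{gentini}, but they
are hypotheses of the convergence theorem that it invokes (Theorem~2.1 of
Ref.~\cite{harrow}). We use them only for Eq.~\eqref{sgd}.

\section{Accuracy bounds with noisy operations}\label{s:bounds}

A symmetric logarithmic derivative (SLD) is a Hermitian operator $L_j$ that
solves the first equation below, and it defines the QFI through the second:
\begin{equation}
 2\nabla_j\rho=L_j\rho+\rho L_j,\qquad {\rm QFI}_j=\Tr[L_j\rho L_j].
 \label{sld}
\end{equation}

Consider first the log-derivative (LD) estimator \cite{williams}. A measurement
of $H$ returns $y$ with probability $p_y=\ev{\rho}{y}$, and one outputs
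\begin{equation}
 g_j=E_y\,s_{jy},\qquad s_{jy}:=\nabla_jp_y/p_y,
 \label{ld}
\end{equation}
where $s_{jy}:=0$ if $p_y=0$. For every noise model this estimator is unbiased
and satisfies
\begin{equation}
 \mathbb E[g_j^2]\le h^2\,{\rm QFI}_j .
 \label{moment}
\end{equation}
Indeed, by expanding one product (Appendix~\ref{a:gradient}) we find the identity
\begin{align}
 h^2\,{\rm QFI}_j-\mathbb E[g_j^2]
 ={}&h^2\sum_y\ev{(L_j-s_{jy})\,\rho\,(L_j-s_{jy})}{y}\nonumber\\
 &+\sum_y(h^2-E_y^2)\,p_y\,s_{jy}^2,
 \label{identity}
\end{align}
in which every term on the right is nonnegative.

By Eq.~\eqref{moment}, we have $\max_j\mathbb E[g_j^2]\le G_\infty^2$ and
$\mathbb E\|\bm g\|_2^2\le G^2$ on $\Theta$, with
\begin{equation}
 G_\infty=h\sup_{j,\,\bm\theta\in\Theta}\sqrt{{\rm QFI}_j(\bm\theta)},
 \qquad G=\sqrt P\,G_\infty .
 \label{G}
\end{equation}
Inserting this $G$ into Eq.~\eqref{sgd} and using the definition \eqref{err}, we
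obtain the accuracy bound
\begin{multline}
 \mathbb E\,C_{\rm noisy}(\bm\theta^{[1:I]})-C(\bm\theta^{\rm opt})
 \le{\rm Err}(\bm\theta^{\rm opt},\bm\vartheta^{\rm opt})\\
 +Rh\sqrt{\frac PI}\,
 \sup_{j,\,\bm\theta\in\Theta}\sqrt{{\rm QFI}_j(\bm\theta)}.
 \label{main}
\end{multline}
This is the main result of Ref.~\cite{gentini}, given there as Eqs.~(5) and (9).

That result comes with two estimates of the first term, both proved in
Appendix~\ref{a:err}. For arbitrary noise,
\begin{equation}
 {\rm Err}(\bm\theta,\bm\vartheta)\le
 2h\sqrt{1-\Tr[\rho(\bm\vartheta)\psi(\bm\theta)]}.
 \label{fidelity}
\end{equation}
If the noise acts gate by gate, so that
$\rho(\bm\vartheta)=\mathcal E_P^{\vartheta_P}\circ\dots\circ
\mathcal E_1^{\vartheta_1}[\psi_0]$ with preparation errors included in the first
channel, then also
\begin{equation}
 {\rm Err}(\bm\theta,\bm\vartheta)\le
 Ph\max_k\|\mathcal E_k^{\vartheta_k}-\mathcal U_k^{\theta_k}\|_\diamond .
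 \label{diamond}
\end{equation}
The diamond norm $\|\cdot\|_\diamond$ is the largest trace norm of the output
over all input states, possibly entangled with an ancilla.

We turn to the SLD estimator, whose component $g_j$ is the outcome of measuring
\begin{equation}
 \hat g_j=\tfrac12(HL_j+L_jH)+\lambda_jL_j
 \label{gsld}
\end{equation}
on a separate copy of $\rho$. It is unbiased for every real baseline $\lambda_j$.
Reference~\cite{gentini} asserts Eq.~\eqref{moment} for $\lambda_j=0$, and hence
for the baseline that minimizes the second moment. In Appendix~\ref{a:gradient}
we prove this assertion provided that
\begin{equation}
 \Tr[\rho\,HL_j^2H]\le h^2\,{\rm QFI}_j .
 \label{condition}
\end{equation}
When this holds for all $j$ throughout $\Theta$, Eqs.~\eqref{G} and \eqref{main}
follow as before. Condition \eqref{condition} is met
\begin{enumerate}
 \item[(i)] if $L_j$ commutes with $H$;
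 \item[(ii)] for families of pure states, with $L_j=2\nabla_j\rho$;
 \item[(iii)] if $L_j$ is invertible and $\|L_j^{-1}HL_j\|_\infty\le h$.
\end{enumerate}
The inequality in (iii) is used without justification in the last step of
Appendix~C of Ref.~\cite{gentini}. It can fail, because a similarity
transformation preserves the spectrum but not the operator norm.

There is also a remedy that needs no condition. One may build the estimator
\eqref{gsld} from the dephased state $\sum_yp_y\dyad y$, which has the same cost
as $\rho$ and has the SLD $\sum_ys_{jy}\dyad y$. For $\lambda_j=0$ the result is
exactly the LD estimator, so Eq.~\eqref{main} holds with the QFI of the original
state.

\section{Analytical examples}\label{s:examples}

We now show that Eq.~\eqref{moment} is sharp and that the qualifications made
above cannot simply be dropped. Apply the gate $e^{-i\theta\sigma^y/2}$ to
$\ket0$, followed by the channel
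$\rho\mapsto(1-\eta)\rho+\eta\,\sigma^z\rho\sigma^z$, which is the noise used in
Fig.~2 of Ref.~\cite{gentini}. Take $0<\eta<1/2$, $0<\theta<\pi$ and
$\kappa:=1-2\eta$. Then
\begin{equation}
 \rho=\frac{1+\kappa\sin\theta\,\sigma^x+\cos\theta\,\sigma^z}{2},\qquad
 L=\frac{\cos\theta-\sigma^z}{\sin\theta}.
\end{equation}
Indeed, both sides of the SLD equation equal
$\kappa\cos\theta\,\sigma^x-\sin\theta\,\sigma^z$, and the solution is unique
because $\rho$ has full rank. Since $\sigma^z$ has mean $\cos\theta$ and variance
$\sin^2\theta$, we get ${\rm QFI}=1$ for all such $\theta$.

For $H=\sigma^z$, the LD estimator takes the values $-\tan(\theta/2)$ and
$-\cot(\theta/2)$ with probabilities $\cos^2(\theta/2)$ and $\sin^2(\theta/2)$.
Its second moment is $1$, so Eq.~\eqref{moment} is an equality.

For $H=-\sigma^x$, the SLD estimator is
$\hat g=-\cot\theta\,\sigma^x+\lambda L$. For every baseline,
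\begin{align}
 \Tr[\rho\hat g^2]&=\cot^2\theta-2\lambda\kappa\cot\theta\cos\theta+\lambda^2
 \nonumber\\
 &\ge(1-\kappa^2\cos^2\theta)\cot^2\theta .
\end{align}
This diverges as $\theta\to0$, although $h^2\,{\rm QFI}=1$. Thus
Eq.~\eqref{moment} fails for the SLD estimator under arbitrarily weak noise, and
no constant factor can restore it.

The accuracy bound fails with it. The cost $-\kappa\sin\theta$ is convex on
$\Theta=[\delta,2\delta]$ for small $\delta>0$. Choose $\lambda=0$ and
$\theta^{(1)}=R=\delta$, so that Eq.~\eqref{G} gives $G=1$ and
$\alpha=\delta/\sqrt I$. Before projection, each step is $\pm\alpha\cot\theta$
with probability $(1\pm\kappa\sin\theta)/2$. Once $\cot2\delta\ge\sqrt I$, every
step ends at an endpoint of $\Theta$, and at the upper one with probability at
most $\frac12+\delta$. Hence
$\mathbb E\,\theta^{[1:I]}\le\frac32\delta+\delta^2$. Since $\sin x\le x$, the
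left side of Eq.~\eqref{sgd} is at least
\begin{equation}
 \kappa\left(\sin2\delta-\tfrac32\delta-\delta^2\right)
 =\tfrac12\kappa\delta+O(\delta^2).
\end{equation}
For fixed $I>4/\kappa^2$ and small $\delta$, this exceeds the value
$\delta/\sqrt I$ allowed by Eq.~\eqref{main}.

Convexity cannot be omitted either. For $H=\sigma^x$ the LD estimator vanishes
identically at the maximum $\theta=\pi/2$, so a descent started there never
moves.

Finally, our $G_\infty$ is the one defined in Appendix~C of Ref.~\cite{gentini}.
Section~II of that paper uses the same symbol for a bound on
$(\mathbb E\max_jg_j^2)^{1/2}$, and with that meaning Eq.~\eqref{G} would be
false. To see this, take $P$ noiseless copies of our qubit with independent
parameters, and measure $H=(\sigma^z)^{\otimes P}$ in the computational basis.
Then $h={\rm QFI}_j=1$, whereas at $\theta_j\equiv\theta$ the LD estimator has
$\mathbb E\max_jg_j^2\ge[1-\cos^{2P}(\theta/2)]\cot^2(\theta/2)$, which tends to
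$P$ as $\theta\to0$.

\section{Discussion}\label{s:discussion}

We have derived the Fisher-information bound for noisy variational optimization
from the identity \eqref{identity}. Its verification needs no complex moduli,
operator square roots or trace-norm inequalities, and it includes outcomes of
zero probability. The reason it is so short is that the cross term of
$(L-s)\rho(L-s)$ is precisely the combination $L\rho+\rho L$ that defines the
SLD. The original proof takes this combination apart in order to apply the
Cauchy--Schwarz inequality, whereas ours leaves it intact. The identity also
gives the exact slack in Eq.~\eqref{moment}. Its first sum is the Fisher
information lost by measuring $H$, and its second comes from outcomes with
$|E_y|<h$.

The remaining steps rest on familiar ideas. The bound \eqref{diamond} is the
hybrid, or peeling, argument \cite{bernstein,pirandola}. By running it on states
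rather than channels, we need only the definition of the diamond norm. The bound
\eqref{fidelity} amounts to the case of the Fuchs--van de Graaf inequality
\cite{fuchs} in which one state is pure.

As in Ref.~\cite{gentini}, these results count iterations, and not the effort of
computing $s_{jy}$ or $L_j$. Within that framework, the conclusion that a smaller
QFI gives a better convergence guarantee stands for the LD estimator. It does not
extend to the SLD estimator, whose variance can become unbounded under noise that
leaves the QFI unchanged.

\appendix

\section{Bounds on ${\rm Err}$}\label{a:err}

Every state has mean energy in $[-h,h]$. Hence, for any channel $\Phi$ and any
Hermitian $\Delta$ with spectral decomposition $\sum_nd_n\dyad n$,
\begin{equation}
 \Tr\big(H\Phi[\Delta]\big)=\sum_nd_n\Tr\big(H\Phi[\dyad n]\big)
 \le h\|\Delta\|_1,
 \label{basic}
\end{equation}
where $\|\Delta\|_1=\sum_n|d_n|$. We apply this to two decompositions of
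$\rho-\psi$, with $\rho=\rho(\bm\vartheta)$ and $\psi=\psi(\bm\theta)$.

Let $\psi_k$ be the ideal state after $k$ gates. Let $\Phi_k$ be the composition
of the noisy gates $k+1,\dots,P$, with $\Phi_P$ the identity. The differences
$\Phi_{k-1}[\psi_{k-1}]-\Phi_k[\psi_k]$ telescope, so
\begin{equation}
 \rho-\psi=\sum_{k=1}^P\Phi_k\Big[
 (\mathcal E_k^{\vartheta_k}-\mathcal U_k^{\theta_k})[\psi_{k-1}]\Big].
\end{equation}
The argument of $\Phi_k$ has trace norm at most
$\|\mathcal E_k^{\vartheta_k}-\mathcal U_k^{\theta_k}\|_\diamond$, and
Eq.~\eqref{basic} gives Eq.~\eqref{diamond}.

Next, diagonalize $\rho=\sum_nr_n\dyad n$, so that $\rho-\psi=\sum_nr_n\Delta_n$
with $\Delta_n=\dyad n-\psi$. Each $\Delta_n$ is traceless, has rank at most two,
and satisfies $\Tr\Delta_n^2=2(1-\ev{\psi}{n})$. Therefore
$\|\Delta_n\|_1=2\sqrt{1-\ev{\psi}{n}}$. Equation~\eqref{basic} and the concavity
of the square root give
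\begin{equation}
 {\rm Err}\le2h\sum_nr_n\sqrt{1-\ev{\psi}{n}}\le2h\sqrt{1-\Tr[\rho\psi]},
\end{equation}
which is Eq.~\eqref{fidelity}.

\section{Bounds on the gradient estimators}\label{a:gradient}

Fix $j$ and $\bm\theta$, and drop the index $j$. We begin with the LD estimator.
A zero of $p_y$ is a minimum, so $\nabla p_y=p_ys_y$ holds for all $y$. In
particular, $\mathbb E[g]=\sum_yE_y\nabla p_y=\nabla C_{\rm noisy}$. By
Eq.~\eqref{sld},
\begin{align}
 0&\le\ev{(L-s_y)\,\rho\,(L-s_y)}{y}\nonumber\\
 &=\ev{L\rho L}{y}-2s_y\nabla p_y+s_y^2p_y\nonumber\\
 &=\ev{L\rho L}{y}-p_ys_y^2 .
 \label{square}
\end{align}
The sum of the last line over $y$ is ${\rm QFI}-\sum_yp_ys_y^2$. Since
$\mathbb E[g^2]=\sum_yE_y^2p_ys_y^2$, this proves Eq.~\eqref{identity}, and hence
Eq.~\eqref{moment}.

For the SLD estimator, Eq.~\eqref{sld} gives $\Tr[\rho L]=\nabla\Tr\rho=0$ and
$\Tr[\rho\hat g]=\Tr[H\nabla\rho]=\nabla C_{\rm noisy}$. Consider the seminorm
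$\|A\|_\rho:=(\Tr[A\rho A^\dagger])^{1/2}$, which obeys
$\|BA\|_\rho\le\|B\|_\infty\|A\|_\rho$. In this notation
${\rm QFI}=\|L\|_\rho^2$ and $\mathbb E[g^2]=\|\hat g\|_\rho^2$, while condition
\eqref{condition} reads $\|LH\|_\rho\le h\|L\|_\rho$. For $\lambda=0$ it implies
\begin{equation}
 \|\hat g\|_\rho\le\tfrac12\|HL\|_\rho+\tfrac12\|LH\|_\rho\le h\|L\|_\rho ,
\end{equation}
which is Eq.~\eqref{moment}. The optimal baseline can only lower the left side.

It remains to check the three cases. In (i) and (iii) we have $LH=BL$ with
$\|B\|_\infty\le h$, where $B=H$ and $B=(L^{-1}HL)^\dagger$, respectively. In
(ii), write $\rho=\dyad v$. Differentiating $\rho=\rho^2$ shows that
$L=2\nabla\rho$ satisfies
\begin{equation}
 L=L\rho+\rho L=\dyad{w}{v}+\dyad{v}{w},\qquad\ket w:=L\ket v .
\end{equation}
Thus $L$ is an SLD, and $\braket{v}{w}=\Tr[\rho L]=0$. It follows that
$\|L\|_\infty=\|w\|=\|L\|_\rho$, and so
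$\|LH\|_\rho\le\|L\|_\infty\|H\|_\rho\le h\|L\|_\rho$.

\section{Bound on stochastic gradient descent}\label{a:sgd}

We may assume $0<G<\infty$, since the cost is constant on $\Theta$ if $G=0$ and
the bound is vacuous if $G=\infty$. Put
$f=C_{\rm noisy}-C_{\rm noisy}(\bm\vartheta^{\rm opt})$ and
$\bm d_i=\bm\theta^{(i)}-\bm\vartheta^{\rm opt}$. Projection onto $\Theta$ does
not increase the distance to $\bm\vartheta^{\rm opt}$, so
\begin{equation}
 \|\bm d_{i+1}\|_2^2\le\|\bm d_i\|_2^2-2\alpha\,\bm g^{(i)}\cdot\bm d_i
 +\alpha^2\|\bm g^{(i)}\|_2^2 .
\end{equation}
Given the earlier outcomes, $\bm g^{(i)}\cdot\bm d_i$ has mean
$\bm\nabla f(\bm\theta^{(i)})\cdot\bm d_i$, which is at least
$f(\bm\theta^{(i)})$ by convexity. Taking expectations, summing over $i$ and
using convexity once more, we get
\begin{equation}
 \mathbb Ef(\bm\theta^{[1:I]})\le\frac1I\sum_{i=1}^I\mathbb Ef(\bm\theta^{(i)})
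 \le\frac{R^2}{2\alpha I}+\frac{\alpha G^2}{2}=\frac{RG}{\sqrt I},
\end{equation}
which is Eq.~\eqref{sgd}.

\end{document}
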